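# On the Stability of Deep Minima in a Magnetic Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the deep local minima of a spherical spin glass survive a weak magnetic field. Chaudhari and Soatto (2015) state that a Gaussian field of constant strength moves every local minimum by $O(n^{-1/3})$. We show that this is false as printed: the ground state already moves by order $\sqrt n$. The argument in their appendix addresses a different statement, with a field smaller by a factor $\sqrt n$, distances on the unit sphere, and minima near the ground state. We prove that statement with the optimal rate $n^{-1/2}$, for a wider range of energies, and for all small fields at once. The simplification comes from a monotonicity. The Kac–Rice weight of a local minimum increases with each eigenvalue of the Hessian, so a correlation inequality separates it from the event that the minimum is nearly flat.

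## 1. Introduction

Spherical spin glasses are a common model for the loss functions of deep networks. They have exponentially many local minima, and a strong magnetic field removes all but one of them (Fyodorov, 2013). The algorithm AnnealSGD of Chaudhari and Soatto (2015), henceforth CS, adds such a field to the loss and lowers it during training. It therefore matters how far the field moves the minima.

The answer in CS is their Thm. 5, with a formal version in Thm. A-5. It asserts that, for a field with iid $N(0,\nu^2)$ entries and constant $\nu$, each local minimum has a perturbed local minimum within distance $O(n^{-1/3})$, and that their energies per spin differ by at most $2\nu$.

**This theorem cannot be proved at its printed strength, because it is false.** Prop. 3 below refutes it for every $\nu>0$, whether distances are taken on the sphere of radius $\sqrt n$ or on the unit sphere. The argument for the distance bound in Appendix B of CS departs from the printed statement in three ways:

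1. the field is divided by $\sqrt n$;
2. distances are measured on the unit sphere;
3. its Lems. A-2 and A-4 cover only minima with energy in $[m_n-L,m_n+L]$, where $L$ is fixed and $m_n=-nE_0+O(\log n)$ is the typical ground-state energy.

We prove the theorem in this setting and go beyond it. The energy window grows from width $O(1)$ to width $\delta n$, the failure probability is exponentially small, and the field may depend on the disorder.

The proof has two steps. A correlation inequality shows that no deep minimum is nearly flat. We then minimize the perturbed energy over a small cap around each deep minimum.

## 2. Related work

The closest result is Lem. 8 of Subag and Zeitouni (2017), whose proof CS adapt. It treats a perturbation by an independent $p$-spin Hamiltonian. The proof builds a quadratic model at each extremal critical point, controls eight auxiliary random fields, and uses metric entropy bounds. It also identifies the shift of the critical value up to $o(1)$. The theorem of CS does not need that refinement, and we do not recover it.

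The main difficulty is to bound the Hessian from below at all deep minima together. In the Kac–Rice formula, the event that an eigenvalue is small is weighted by a random determinant. Earlier proofs estimate this weighted expectation (Subag, 2017; Subag and Zeitouni, 2017, Lem. 6). For instance, Xu and Yang (2024) use Cauchy–Schwarz and large deviations of the extreme eigenvalue, a route that needs the second moment of the determinant to exponential accuracy. Sellke (2024) obtains such a bound for a class of even models by interpolation for vector spin glasses. In our proof, the determinant factors out by an exact inequality at finite $n$. What remains is the mean number of minima, which is the quantity that defines $E_0$.

The tools are classical. Positive association of ordered eigenvalues goes back to Dykstra and Hewett (1978) and Karlin and Rinott (1980). Liu and Zhang (2026, Sec. 2.3) use it in a similar spirit to compare $\beta$-ensembles in the presence of fixed external particles. We have not seen it applied to the present problem. The eigenvalue tail bound is that of Davidson and Szarek (2001). The cap argument is the standard fact that quadratic growth makes a minimizer stable (Bonnans and Shapiro, 2000).

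## 3. Preliminaries

### 3.1 The model

Fix $p\ge3$. For $\sigma\in S^{n-1}(\sqrt n)$ and $g\in\mathbb R^n$, let
$$
H(\sigma)=-n^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^n J_{i_1,\dots,i_p}\,\sigma_{i_1}\cdots\sigma_{i_p},
\qquad H_g(\sigma)=H(\sigma)-g^\top\sigma,
$$
where the couplings are iid standard Gaussians. We write $h$ for an independent $N(0,\nu^2I)$ vector. On the unit sphere we use
$$
F(x)=\frac{H(\sqrt n\,x)}n,\qquad G(x)=\frac{H_g(\sqrt n\,x)}n=F(x)-b^\top x,\qquad b=\frac g{\sqrt n}. \tag{1}
$$
The covariance of $F$ is $(x^\top y)^p/n$, so its law is rotation invariant. Gradients and Hessians are Riemannian.

Thm. 1 of CS identifies the law of a network's zero-one loss with that of a multiple of $H(\sigma)$ plus a constant. A loss is nonnegative and a nondegenerate Gaussian is not, so this can be exact only if the multiple is zero. We regard it as a modeling approximation and do not use it.

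### 3.2 Standard tools

**Kac–Rice formula** (Azaïs and Wschebor, 2009, Ch. 6; see Auffinger et al., 2013, Sec. 3, for its hypotheses in this model). Almost surely, all critical points of $F$ are nondegenerate. If $\phi_x\ge0$ is a fixed Borel function of $F(x)$ and the eigenvalues of $\nabla^2F(x)$, then
$$
\mathbb E\sum_{x:\,\nabla F(x)=0}\phi_x=\int_{S^{n-1}}q_x(0)\;\mathbb E\big[\,|\det\nabla^2F(x)|\,\phi_x\ \big|\ \nabla F(x)=0\big]\,dx,
$$
where $q_x$ is the density of $\nabla F(x)$.

**FKG inequality** (Karlin and Rinott, 1980). Suppose that a probability density on $\mathbb R^m$ satisfies
$$
\rho(\lambda\vee\mu)\,\rho(\lambda\wedge\mu)\ge\rho(\lambda)\,\rho(\mu), \tag{2}
$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. If $D\ge0$ is integrable and nondecreasing in each coordinate, and $A$ is a decreasing set, then $\mathbb E[D\,\mathbf 1_A]\le\mathbb E[D]\,\mathrm P(A)$.

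**Bernstein's inequality.** A trigonometric polynomial $f$ of degree at most $p$ satisfies $\|f^{(k)}\|_\infty\le p^k\|f\|_\infty$.

## 4. Perturbations of the landscape

### 4.1 The ground-state level

Let $\mathrm{crt}_0(u)$ be the number of local minima with $H\le nu$. The limit
$$
\Theta_0(u)=\lim_{n\to\infty}\frac1n\log\mathbb E\,\mathrm{crt}_0(u) \tag{3}
$$
exists and is continuous and nondecreasing. By definition $-E_0$ is its unique zero, and
$$
E_0>E_\infty:=2\sqrt{(p-1)/p}
$$
(Auffinger et al., 2013, Thm. 2.5 and Eq. 2.22). This is the only spin glass result used in our proof, and the arguments of CS and of Subag and Zeitouni rest on it too. It locates the level at which the theorem is stated, but gives no quantitative bound on the Hessian.

Put $K=E_0+1$. A global minimum is a local minimum, and $-F$ has the law of $F$. Since $\Theta_0(-K)<0$, there is $c_0>0$ such that, for large $n$,
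$$
\mathrm P(\max|F|>K)\le2\,\mathbb E\,\mathrm{crt}_0(-K)\le e^{-c_0n}. \tag{4}
$$

### 4.2 Stability of deep minima

**Theorem 1.** *There are $\delta,c,C>0$, depending only on $p$, such that the following holds for large $n$ with probability at least $1-e^{-cn}$. For every local minimum $\sigma$ of $H$ with $H(\sigma)\le-n(E_0-\delta)$, and every $g$ with $\|g\|\le c\sqrt n$, there is a local minimum $\tilde\sigma$ of $H_g$ with*
$$
\|\sigma-\tilde\sigma\|\le C\|g\|,\qquad |H(\sigma)-H_g(\tilde\sigma)|\le\sqrt n\,\|g\|.
$$

The full proof is in Appendix A. We call the minima in Thm. 1 *deep*. For large $n$, they include all minima in the window $[m_n-L,m_n+L]$. With high probability they also include the ground state, since $\min H/n\to-E_0$ (Subag, 2017).

Outside an event of exponentially small probability, $\|h\|\le2\nu\sqrt n$. Taking $g=sh$ therefore gives the following.

**Corollary 2.** *With probability exponentially close to one, for every $s>0$ with $s\nu\le c/2$ and every deep minimum $\sigma$, there is a local minimum $\tilde\sigma$ of $H_{sh}$ with*
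$$
\frac{\|\sigma-\tilde\sigma\|}{\sqrt n}\le2Cs\nu,\qquad\frac1n\,|H(\sigma)-H_{sh}(\tilde\sigma)|\le2s\nu.
$$

The setting of the appendix of CS is $s=n^{-1/2}$, with any constant $\nu$. Both bounds are then $O(n^{-1/2})$, which improves on $O(n^{-1/3})$ and $2\nu$. The rate $n^{-1/3}$ holds even for the larger field $s=n^{-1/3}$. For $s=1$ and $\nu\le c/2$, we obtain the printed energy bound $2\nu$.

### 4.3 Fields of constant strength

The displacement in Cor. 2 has the correct order in $s$.

**Proposition 3.** *Fix $\nu>0$, and let $\sigma$ be a global minimum of $H$, chosen as a function of the couplings. With probability tending to one, for every $s\in(0,1]$, every critical point $\tilde\sigma$ of $H_{sh}$ satisfies*
$$
\frac{\|\sigma-\tilde\sigma\|}{\sqrt n}\ge\frac{s\nu}{2(p^2K+\nu)}.
$$

The proof is in Appendix B. The case $s=1$ contradicts Thm. 5 of CS. This includes the value $\nu=\sqrt{p(p-2)}$ at the center of their polynomial regime.

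## 5. Discussion

For every $E>E_\infty$, the bound (A-3) below shows that nearly flat minima make up an exponentially small share of the mean number of minima below $-nE$. On the event $\max|F|\le K$, all the others are stable by Lem. A-2. We take $E$ close to $E_0$ only to conclude that there are no exceptions at all.

We do not decide whether the weak field $h/\sqrt n$ preserves every shallow minimum as well. The argument of CS does not reach those minima either. Near $-nE_\infty$, the edge of the Hessian spectrum touches zero, and we do not expect uniform stability there.

## 6. Conclusions

A small field $g$ moves each deep minimum by $O(\|g\|)$, and a Gaussian field attains this order at the ground state. The stability theorem of CS thus holds, with a better rate, in the setting of their appendix. It fails for fields of constant strength.

## Appendix A. Proof of Theorem 1

We first recall the law of the Hessian. Let $e$ be the last basis vector, and let $v\perp e$ be a unit vector. Group the couplings by the number of their indices that differ from $n$. This gives
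$$
F(e\cos t+v\sin t)=U\cos^pt+(a^\top v)\cos^{p-1}t\,\sin t+\tfrac12(v^\top Wv)\cos^{p-2}t\,\sin^2t+O(t^3).
$$
The scalar $U$, the vector $a$ and the symmetric matrix $W$ involve disjoint sets of couplings, so they are independent. We read off
$$
F(e)=U,\qquad\nabla F(e)=a,\qquad\nabla^2F(e)=W-pU\,I.
$$
Counting couplings shows that $W$ is a GOE matrix of size $n-1$, with variance $\tau^2=p(p-1)/n$ off the diagonal and $2\tau^2$ on it. Its ordered eigenvalues $\lambda_1\le\dots\le\lambda_{n-1}$ therefore have the density
$$
\rho(\lambda)\propto\prod_{i<j}(\lambda_j-\lambda_i)_+\ \prod_ie^{-\lambda_i^2/(4\tau^2)}\qquad\text{on }\mathbb R^{n-1}. \tag{A-1}
$$
We also have the standard tail bound
$$
\mathrm P(\lambda_1<-pE_\infty-t)\le e^{-t^2/(4\tau^2)}\le e^{-nt^2/(4p^2)},\qquad t>0. \tag{A-2}
$$
To see this, write $-\lambda_1$ as the maximum of $X_v=-v^\top Wv$ over unit vectors. We have
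$$
\mathbb E(X_v-X_w)^2=4\tau^2\big(1-(v^\top w)^2\big)\le4\tau^2\|v-w\|^2.
$$
Sudakov–Fernique comparison with a linear process gives $\mathbb E\max X_v\le2\tau\sqrt n=pE_\infty$. Since $\mathrm{var}\,X_v=2\tau^2$, the Borell–TIS inequality gives (A-2).

The next lemma is the main step.

**Lemma A-1.** *Let $N(E,\gamma)$ be the number of local minima of $F$ with value at most $-E$ and smallest Hessian eigenvalue less than $\gamma$. Then*
$$
\mathbb E\,N(E,\gamma)\le\mathrm P(\lambda_1<\gamma-pE)\ \mathbb E\,\mathrm{crt}_0(-E).
$$

*Proof.* Put $D_u(\lambda)=\prod_i(\lambda_i-pu)_+$. This equals $\det(W-puI)$ when that matrix is positive definite, and zero otherwise. By the Kac–Rice formula, rotation invariance and the independence of $a$ from $(U,W)$, there is a constant $\kappa_n$ such that
$$
\begin{aligned}
\mathbb E\,\mathrm{crt}_0(-E)&=\kappa_n\,\mathbb E\big[\mathbf 1_{\{U\le-E\}}\,D_U(\lambda)\big],\\
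\mathbb E\,N(E,\gamma)&\le\kappa_n\,\mathbb E\big[\mathbf 1_{\{U\le-E\}}\,D_U(\lambda)\,\mathbf 1_{\{\lambda_1<\gamma-pE\}}\big].
\end{aligned}
$$
The second line uses that $\lambda_1-pU<\gamma$ and $U\le-E$ imply $\lambda_1<\gamma-pE$.

Condition on $U$, which is independent of $\lambda$. The function $D_U$ is nondecreasing in each coordinate, and $\{\lambda_1<\gamma-pE\}$ is a decreasing set. The lemma thus follows from the FKG inequality, once we check (2) for the density (A-1).

It suffices to check each factor. Factors in one variable give equality. For the others we need
$$
(y-x)_+\,(y'-x')_+\ge(y'-x)_+\,(y-x')_+\qquad\text{for }x\le x',\ y\le y'.
$$
If the right side is nonzero, all four differences are positive, and the left side exceeds the right by $(x'-x)(y'-y)\ge0$. ∎

The second lemma is deterministic.

**Lemma A-2.** *Let $F$ be a polynomial of degree at most $p$ with $|F|\le K$ on the unit sphere. Let $x$ be a critical point on the sphere with $\nabla^2F(x)\succeq\gamma I$, where $\gamma>0$. If $\|b\|<\gamma^2/(3p^3K)$, then $G(z)=F(z)-b^\top z$ has a local minimum $y$ on the sphere with*
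$$
\|x-y\|\le3\|b\|/\gamma,\qquad|F(x)-G(y)|\le\|b\|.
$$

*Proof.* On a great circle, $F$ is a trigonometric polynomial of degree at most $p$. By Bernstein's inequality, its second and third derivatives are bounded by $p^2K$ and $p^3K$. In particular, $r:=\gamma/(p^3K)\le1/p$. For $y$ at geodesic distance $t\le r$ from $x$, Taylor's formula gives
$$
F(y)-F(x)\ge\frac{\gamma t^2}2-\frac{p^3Kt^3}6\ge\frac{\gamma t^2}3.
$$
Now let $y$ minimize $G$ over the closed cap of radius $r$ about $x$. Then
$$
0\ge G(y)-G(x)\ge\frac{\gamma t^2}3-\|b\|\,t,
$$
so $\|x-y\|\le t\le3\|b\|/\gamma<r$. Hence $y$ is interior to the cap and is a local minimum of $G$. Finally,
$$
F(x)-\|b\|\le F(y)-\|b\|\le G(y)\le G(x)\le F(x)+\|b\|.\qquad∎
$$

*Proof of Thm. 1.* Since $\Theta_0$ is continuous, $\Theta_0(-E_0)=0$ and $E_0>E_\infty$, we can choose $E=E_0-\delta\in(E_\infty,E_0)$ with
$$
\Theta_0(-E)<(E-E_\infty)^2/16.
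$$
Put $\gamma=p(E-E_\infty)/2$, so that $\gamma-pE=-pE_\infty-\gamma$. Lem. A-1 and (A-2) give
$$
\mathbb E\,N(E,\gamma)\le e^{-n(E-E_\infty)^2/16}\ \mathbb E\,\mathrm{crt}_0(-E). \tag{A-3}
$$
By (3) and the choice of $E$, the right side is exponentially small. Markov's inequality and (4) now show that, outside an event of exponentially small probability, $\max|F|\le K$ and every deep minimum has $\nabla^2F\succeq\gamma I$.

Lem. A-2 then applies to all deep minima and all $\|b\|<\gamma^2/(3p^3K)$ simultaneously. Undoing the scaling (1) proves the theorem, with $C=3/\gamma$ and $c$ small enough. ∎

**Remark A-3.** Thm. A-5 of CS is phrased in terms of the Newton step $Y_\sigma$. In our notation this is $(\nabla^2F(x))^{-1}b_\perp$, where $b_\perp$ is the part of $b=h/n$ orthogonal to $x$. On the event above, and when $\|h\|\le2\nu\sqrt n$, every deep minimum satisfies $\|Y_\sigma\|\le2\nu/(\gamma\sqrt n)$. This gives their bound $\|Y_\sigma\|\le n^{-\alpha}$ for every $\alpha<1/2$ and large $n$.

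## Appendix B. Proof of Proposition 3

By (4), we may assume that $\max|F|\le K$. Put $x=\sigma/\sqrt n$, $y=\tilde\sigma/\sqrt n$ and $b=sh/\sqrt n$.

By Bernstein's inequality, the second derivative of $G$ along any great circle is at most $M=p^2K+\|h\|/\sqrt n$ in absolute value. Hence $\|\nabla^2G\|_{\mathrm{op}}\le M$ everywhere, and $\|\nabla G\|$ is $M$-Lipschitz for the geodesic distance.

Let $h_\perp$ be the part of $h$ orthogonal to $x$. Since $\nabla F(x)=0$, we have $\nabla G(x)=-sh_\perp/\sqrt n$, while $\nabla G(y)=0$. Geodesic distance is at most $\pi/2$ times Euclidean distance, so
$$
\|x-y\|\ge\frac2\pi\cdot\frac{s\,\|h_\perp\|/\sqrt n}{p^2K+\|h\|/\sqrt n}.
$$
Because $h$ is independent of $x$, both $\|h_\perp\|/\sqrt n$ and $\|h\|/\sqrt n$ tend to $\nu$ in probability. Neither depends on $s$, and $2/\pi>1/2$. The claim follows. ∎
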